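# Low-weight checks and bounded independence in low rank matrix completion over $\mathbb F_2$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $X^\star$ be a random $n\times n$ matrix over $\mathbb F_2$ of rank $\lfloor\rho\log_2 n\rfloor$, with entries revealed independently with probability $n^{-\alpha}$. The completion algorithm of Saunderson, Fazel and Hassibi uses only those relations among rows or columns that are short enough to be tested against the data. We ask what structure remains once these relations are known. Suppose $\alpha>1/(s+1)$ and $\rho>\max\{s-1,(s+1)/2\}$, and condition on the relations of weight at most $s$. We prove that, with high probability, every set of revealed entries they leave unconstrained is close in total variation to an $n^{\Omega(1)}$-wise uniform distribution. For non-integer $\rho>3/2$ this gives a threshold at $n^{2-1/(\lceil\rho\rceil+1)}$ entries. With any larger exponent, their algorithm recovers $X^\star$ in polynomial time. With any smaller one, real polynomials of degree $n^c$ and constant-depth circuits of size $\exp(n^c)$, for small $c>0$, have vanishing advantage in predicting a random missing entry, even given the testable relations. The lower bounds are unconditional, but do not cover all polynomial-time algorithms.**

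## I. Introduction

Let $X^\star=U_1U_2^T$, where $U_1,U_2\in\mathbb F_2^{n\times r}$ are independent and uniform, and reveal each entry independently with probability $p=n^{-\alpha}$, where $0<\alpha<1$. Saunderson, Fazel and Hassibi [1] call a set of rows *apparently consistent* if it sums to zero in every column where it is fully revealed, and similarly for a set of columns. Their *meta-algorithm* treats all such sets of size at most $s$ as parity checks and solves the resulting linear system. A set of $s$ rows is fully revealed in about $np^s$ columns, so the test is reliable when $s<1/\alpha$.

Longer relations are far more numerous. A typical one cannot be tested, but their combined evidence might still be usable, as weak evidence is in spectral methods. We ask: *once the testable checks are accounted for, do the revealed entries look random?*

Earlier work does not address this question. The guarantees of [1] use about $n^{2-1/(r+1)}$ entries for fixed $r$, and about $n^{2-1/3}$ entries when $n\gtrsim r2^r$. Neither gives a vanishing fraction once $r>\log_2n$. The worst-case problem is NP-hard [2], and [3] gives bounds and a belief propagation algorithm for random instances. The identifiability theorem of [4] shows that $O(nr\log n)$ entries determine a suitably incoherent matrix over any finite field. The barrier studied here is therefore computational.

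Our main result (Theorem 1, Section IV) answers the question in the sense of bounded independence. Suppose $\alpha>1/(s+1)$ and $r=\lfloor\rho\log_2n\rfloor$ with $\rho>\max\{s-1,(s+1)/2\}$. Then the revealed entries are nearly $n^c$-wise uniform, apart from the constraints imposed by checks of weight at most $s$. Section V shows when short checks suffice for completion. Section VI combines the two. For non-integer $\rho>3/2$ and $w=\lceil\rho\rceil$ there are three phases.

| Range of $\alpha$ | Detecting low rank | Predicting a missing entry |
|---|---|---|
| $\alpha>1/w$ | hard | hard |
| $1/(w+1)<\alpha<1/w$ | one check of weight $w$ suffices | hard |
| $\alpha<1/(w+1)$ | one check of weight $w$ suffices | checks of weight $\le w+1$ recover $X^\star$ |

Here "hard" refers to constant-depth circuits of size $\exp(n^c)$ and, for prediction, also to real polynomials of degree $n^c$. These may depend arbitrarily on the revealed positions, and predictors also on the testable checks. The positive results are attained within the same classes, so both exponents are exact for them. We claim nothing about general polynomial-time algorithms, which can outperform low-degree tests [5].

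Low-degree lower bounds for estimation were developed in [6], and conditioning away rare events appears in [7]. Rigorous consequences of low-degree bounds for other models are studied in [8]. We reach circuits by refining an argument of O'Donnell and Zhao [9] and applying Braverman's theorem [10]. The main new work is a Fourier estimate conditional on all short relations of both factors, of which there may be polynomially many.

## II. Notation and preliminaries

Let $\Omega\subseteq[n]\times[n]$ be the set of revealed positions, independent of $U_1,U_2$. Write $P_\Phi$ for restriction to a set of positions $\Phi$, and $\mathrm{wt}$ for Hamming weight. We identify a set $A$ of positions with its indicator matrix and put $\chi_A(X)=(-1)^{\sum_{(i,j)\in A}X_{ij}}$. The *degree* of a real function of bits is its Fourier degree. A distribution is *$D$-wise uniform* if every set of at most $D$ coordinates is uniform. Throughout, $n$ is large, and "w.h.p." means with probability $1-o(1)$.

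For $i=1,2$ define
$$\mathcal R_{i,s}=\mathrm{span}\{h\in\mathbb F_2^n:\mathrm{wt}(h)\le s,\ h^TU_i=0\},\qquad \mathcal C_{i,s}=\mathcal R_{i,s}^\perp .$$
We drop $s$ when it is fixed. The product code $\mathcal C_1\otimes\mathcal C_2$ consists of the matrices with columns in $\mathcal C_1$ and rows in $\mathcal C_2$. It contains $X^\star$.

**Definition 1.** *A set $\Phi$ of positions is* free *if $P_\Phi(\mathcal C_1\otimes\mathcal C_2)=\mathbb F_2^{\Phi}$.*

Thus the short checks impose no constraint on a free set. Subsets of free sets are free.

If $r=O(\log n)$, Chernoff and union bounds show that w.h.p. both $U_i$ have rank $r$ and column spaces of minimum distance at least $n/4$. The left kernels of $U_1$ and $U_2$ are then the row and column relations of $X^\star$. For fixed $s<1/\alpha$, Lemma 3 and Corollary 1 of [1] give the following.

- W.h.p. the apparently consistent sets of size at most $s$ span exactly $\mathcal R_{1,s}$ and $\mathcal R_{2,s}$.
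- If these spaces are the full left kernels, then w.h.p. $P_\Omega$ is injective on $\mathcal C_1\otimes\mathcal C_2$, and the meta-algorithm returns $X^\star$ in polynomial time.

The next lemma is a level-by-level version of [9, Theorem 1.1]. It avoids the factor $e^D$ in that theorem, which matters because our $D$ is a power of $n$. Write $\mathbb E_0$ for the uniform average.

**Lemma 1.** *Let $Y$ be a random bit vector with $\sum_{|A|=\ell}(\mathbb E\chi_A(Y))^2\le\theta^{2\ell}$ for $1\le\ell\le D$, where $\theta\sqrt D\le1/2$. Put $\delta=15\theta\sqrt D$. Then*
$$|\mathbb Ef(Y)-\mathbb E_0f|\le\delta\,\mathbb E_0f\quad\text{for all }f\ge0\text{ of degree at most }D, \tag{1}$$
*and $Y$ is within total variation distance $\delta$ of a $D$-wise uniform distribution.*

*Proof.* A function $g$ of degree at most $k$ satisfies $\|g\|_2\le e^k\|g\|_1$ and, for $q\ge2$, $\|g\|_q\le(q-1)^{k/2}\|g\|_2$ [11, Theorems 9.21 and 9.22]. Normalize $\mathbb E_0f=1$, and let $q=D+1$ have conjugate exponent $q'$. Interpolation gives $\|f\|_{q'}\le\|f\|_1^{1-2/q}\|f\|_2^{2/q}\le e^2$. The degree-$\ell$ part $f_\ell$ of $f$ therefore satisfies
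$$\|f_\ell\|_2^2=\mathbb E_0[ff_\ell]\le\|f\|_{q'}\|f_\ell\|_q\le e^2D^{\ell/2}\|f_\ell\|_2 .$$
By Cauchy–Schwarz on each level, $|\mathbb Ef(Y)-1|\le e^2\sum_{\ell\ge1}(\theta\sqrt D)^\ell\le\delta$.

By (1), the functional $f\mapsto\mathbb E_0f-\mathbb Ef(Y)/(1+\delta)$ on functions of degree at most $D$ is nonnegative when $f\ge0$. By Farkas' lemma it is represented by a nonnegative measure, of mass $\delta/(1+\delta)$. Adding this measure to $1/(1+\delta)$ times the law of $Y$ gives the required distribution. □

## III. Basic strategy

In this section and the next, fix an integer $s\ge1$ and $\epsilon>0$, and assume
$$2^r\ge n^{\rho_s+\epsilon},\qquad\text{where }\rho_s=\max\{s-1,(s+1)/2\}. \tag{2}$$
Constants $C$ depend only on $s$ and $\epsilon$, and may change from line to line.

### A. Conditioning on the short checks

Without conditioning, $\mathbb E\chi_A(X^\star)=2^{-r\,\mathrm{rank}(A)}$. At logarithmic rank this is too large for Lemma 1. For example, all nonempty subsets of a single row have bias $2^{-r}$, because that row of $U_1$ may be zero. We remove such biases by conditioning on $\mathcal R_1$ and $\mathcal R_2$.

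Join two row indices if they lie in a word of $\mathcal R_1$ that has minimal nonempty support and weight at most $s$. The connected components are the *row blocks*. Define *column blocks* from $\mathcal R_2$ in the same way. These minimal words span $\mathcal R_i$, so $\mathcal R_i=\bigoplus_\beta\mathcal R_\beta$ and $\mathcal C_i=\bigoplus_\beta\mathcal C_\beta$ decompose over the blocks.

**Lemma 2.** *W.h.p. every block has at most $b:=1+s\lceil2/\epsilon\rceil$ elements.*

*Proof.* Let $m=\lceil2/\epsilon\rceil$. Starting from one index in a larger block, we can choose $m$ relations of weight at most $s$, each containing an index already reached and a new one. They are linearly independent. There are $O(n^{1+(s-1)m})$ candidate sequences, and each consists of relations with probability $2^{-rm}$. The union bound is $O(1/n)$. □

Fix values of $\mathcal R_1,\mathcal R_2$ whose blocks have size at most $b$. Let $\pi$ be the law under which all columns of the two factors are independent, those of $U_i$ being uniform in $\mathcal C_i$. Write $U_\beta$ for the rows of the appropriate factor indexed by a block $\beta$, and $U_Z=(U_\beta)_{\beta\in Z}$.

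Under $\pi$ the $U_\beta$ are independent. Words $h$ that are linearly independent modulo $\mathcal R_i$ give independent uniform values $h^TU_i$. The true conditional law of $(U_1,U_2)$ is $\pi$ conditioned on
$$h^TU_i\ne0\quad\text{whenever }\mathrm{wt}(h)\le s\text{ and }h\notin\mathcal R_i\qquad(i=1,2). \tag{3}$$

### B. The estimate we need

Let $A$ be a nonempty free set of size $\ell$. Form a bipartite multigraph whose vertex set $V$ consists of the blocks met by $A$, with one edge for each element of $A$. Let $v=|V|$, and let $d(\beta)$ denote degree. Call $\beta$ *light* if $d(\beta)\le s$, and *heavy* otherwise. Since $A$ is free, the form $x^TAy$ is nonzero on $\mathcal C_\beta\times\mathcal C_\gamma$ whenever a row block $\beta$ and a column block $\gamma$ are adjacent.

We will show that the conditional bias of $\chi_A(X^\star)$ is at most $(2\ell)^{C\ell}B$, where
$$B=n^{-v/2+\ell/(2s+2)}.$$
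After squaring, $n^{-v}$ pays for the choice of the blocks, and the sampling probability $p^\ell$ pays for the rest.

## IV. Bounded independence of the free entries

### A. A rank inequality

For $Z\subseteq V$, let $\mathrm{rk}(Z)$ be the rank of the form $x^TAy$ restricted to those $x\in\mathcal C_1$ and $y\in\mathcal C_2$ supported on blocks in $V\setminus Z$. The principle that sparsity forces large rank is familiar from work on minrank [12]. We need the following precise form.

**Lemma 3.** *Suppose every light vertex outside $Z$ has a light neighbor outside $Z$. Then*
$$2\rho_s\,\mathrm{rk}(Z)\ge v-|Z|-\frac{\ell}{s+1}.$$

*Proof.* For $\beta\in V\setminus Z$, let $d_*(\beta)$ be the least degree of a neighbor outside $Z$, or $\infty$ if there is none. Degrees are always taken in the whole multigraph.

Order the row blocks of $V\setminus Z$ at random. Call $\beta$ *leading* if it comes first among the neighbors outside $Z$ of some column block $\gamma\notin Z$. For each leading $\beta$ choose such a $\gamma$, and vectors $x_\beta\in\mathcal C_\beta$, $y_\beta\in\mathcal C_\gamma$ with $x_\beta^TAy_\beta=1$. The matrix $(x_{\beta'}^TAy_\beta)$ is triangular with unit diagonal, so at most $\mathrm{rk}(Z)$ blocks are leading. Each $\beta$ is leading with probability at least $1/d_*(\beta)$. Adding the same bound for columns gives $2\,\mathrm{rk}(Z)\ge\sum_{\beta\in V\setminus Z}1/d_*(\beta)$.

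It remains to show that the charges $1-\rho_s/d_*(\beta)$, for $\beta\in V\setminus Z$, sum to at most $\ell/(s+1)$. Spread each charge evenly over the edges at its vertex. We check that every edge receives at most $1/(s+1)$.

1) *Both ends are outside $Z$, and both are light or both are heavy.* If their degrees are $a,a'$, the edge receives at most
$$\frac{1-\rho_s/a'}{a}+\frac{1-\rho_s/a}{a'}\le\frac{a+a'-(s+1)}{aa'}\le\frac1{s+1}.$$
The last step is equivalent to $(a-s-1)(a'-s-1)\ge0$.

2) *One end is light and outside $Z$, and the other is heavy or in $Z$.* Put $\tau=1-\rho_s/s$. This equals $0$ for $s=1$, $1/4$ for $s=2$, and $1/s$ for $s\ge3$, so $0\le\tau\le2/(s+3)$. By hypothesis the first end has degree at least $2$ and charge at most $\tau$. The other end, if outside $Z$, has degree at least $s+1$ and charge at most $\tau$. The edge receives at most $\tau/2+\tau/(s+1)\le1/(s+1)$.

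3) *One end is heavy and outside $Z$, and the other is in $Z$.* A charge of at most $1$ is spread over at least $s+1$ edges.

Edges inside $Z$ receive nothing. □

### B. Cancellation at light vertices

For each light column block $\gamma$, choose $y\in\mathcal C_\gamma$ such that $g_\gamma:=Ay\notin\mathcal R_1$. This is possible because $A$ is free. Define the *guard* $G_\gamma=\mathbf 1[g_\gamma^TU_1\ne0]$, and define guards of light row blocks symmetrically. Guards have three properties.

- $G_\gamma$ depends only on the $U_\beta$ with $\beta$ adjacent to $\gamma$.
- $G_\gamma=1$ on the event (3), because $\mathrm{wt}(g_\gamma)\le s$.
- If $G_\gamma=1$, the $\pi$-average of $\chi_A(X^\star)$ over $U_\gamma$ is zero. Indeed, adding $y$ to a suitable column of $U_2$ reverses the sign.

Guards of adjacent vertices interfere with one another, so we cannot average over all light vertices at once. The next lemma handles this by induction.

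**Lemma 4.** *Let $Z\subseteq V$, and let $\Lambda$ be a set of light vertices containing all light vertices outside $Z$. For every value of $U_Z$,*
$$\Big|\mathbb E_\pi\Big[\chi_A(X^\star)\prod_{\gamma\in\Lambda}G_\gamma\ \Big|\ U_Z\Big]\Big|\le2^{|\Lambda|}\,n^{|Z|/2}B .$$

*Proof.* We induct on $|\Lambda|$, for all $Z$ simultaneously. The third case includes $\Lambda=\emptyset$.

1) *Some $\gamma\in\Lambda$ lies in $Z$.* Say $\gamma$ is a column block. Given $U_Z$, the vector $g_\gamma^TU_1$ is constant or uniform. If it is constant, apply induction to $\Lambda\setminus\{\gamma\}$. Otherwise write $G_\gamma=1-\mathbf 1[g_\gamma^TU_1=0]$. By induction the first term contributes at most half the claimed bound. For the second, condition also on the at most $s$ neighbors of $\gamma$, and apply induction with these added to $Z$. Its contribution is at most half the claimed bound times $2^{-r}n^{s/2}$, and $2^{-r}n^{s/2}\le1$.

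2) *$\Lambda\cap Z=\emptyset$, and some $\gamma\in\Lambda$ has no neighbor in $\Lambda$.* No guard in the product depends on $U_\gamma$, so averaging over $U_\gamma$ gives zero.

3) *$\Lambda\cap Z=\emptyset$, and every vertex of $\Lambda$ has a neighbor in $\Lambda$.* Expand the product into $2^{|\Lambda|}$ signed indicators of linear conditions, and write each indicator as an average of characters. Given $U_Z$, the product of $\chi_A(X^\star)$ with a character has the form
$$\pm\prod_{t=1}^r(-1)^{x_t^TAy_t+L_t(x_t)+L'_t(y_t)}.$$
Here $L_t,L'_t$ are linear, and $x_t,y_t$ are the $t$-th columns of $U_1,U_2$ restricted to the blocks in $V\setminus Z$. The average over $y_t$ vanishes unless $x_t$ lies in a fixed set of measure at most $2^{-\mathrm{rk}(Z)}$. So each of the $2^{|\Lambda|}$ terms has absolute value at most $2^{-r\,\mathrm{rk}(Z)}$. By (2) and Lemma 3 this is at most $n^{|Z|/2}B$. □

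### C. The effect of excluding other checks

The event (3) can have very small probability under $\pi$. We show that it nevertheless has little effect on small sets of blocks. The proof is a cluster expansion; see [13] for the general method.

**Lemma 5.** *Let $S$ be a set of $k\ge1$ row blocks, or of $k\ge1$ column blocks. Let $\varphi$ be the density, with respect to $\pi$, of $U_S$ conditioned on (3). Then $\varphi=\sum_{T\subseteq S}\varphi_T$, where $\varphi_T$ depends only on $U_T$ and*
$$\sum_{T\subseteq S}n^{|T|/2}\,\mathbb E_\pi|\varphi_T|\le(2k)^{Ck}.$$

*Proof.* The two factors remain independent under (3), so consider $U=U_1$ alone. Call a nonzero word *forbidden* if it has weight at most $s$ and its restriction to each block $\beta$ that it meets lies outside $\mathcal R_\beta$. Then (3) says that $h^TU\ne0$ for every forbidden $h$. Each block meets at most $\Delta=bn^{s-1}$ forbidden words.

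For a set $K$ of blocks, let $F_K$ be the product of $\mathbf 1[h^TU\ne0]$ over forbidden words supported in $K$. Let $F$ be the full product. For $\beta\notin K$, a union bound over the randomness of $U_\beta$ gives
$$\mathbb E_\pi F_{K\cup\{\beta\}}\ge(1-\Delta2^{-r})\,\mathbb E_\pi F_K\ge\tfrac12\mathbb E_\pi F_K. \tag{4}$$

*The expansion.* We expand $F$ along a decision tree, maintaining a list $I$ that is initially empty. A block is *active* if it is in $S$ or is met by a word of $I$. At each node take the first unprocessed forbidden word $h$ that meets an active block. If $h\in\mathcal R_1+\mathrm{span}(I)$, the current term is zero and we discard it. Otherwise split its factor as $1-\mathbf 1[h^TU=0]$, appending $h$ to $I$ in the second branch. Stop when no such $h$ remains.

Distinct leaves have distinct lists, each linearly independent modulo $\mathcal R_1$. Let $K(I)$ be the set of inactive blocks at a leaf. Integrating out the blocks outside $S$ gives $\varphi=\sum_I\psi_I$, where
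$$\psi_I=(-1)^{m}\,\frac{\mathbb E_\pi F_{K(I)}}{\mathbb E_\pi F}\,\Pr_\pi[h^TU=0\ \ \forall h\in I\mid U_S],\qquad m=|I|.$$
At most $k+sm$ blocks are active, so (4) gives
$$\mathbb E_\pi|\psi_I|\le2^{k+sm}2^{-rm}. \tag{5}$$

*Dependence on $U_S$.* Call a sum of distinct words of $I$ *internal* if its restriction to every block $\beta\notin S$ lies in $\mathcal R_\beta$. Let $I_0$ consist of the words occurring in some internal sum, and let $T(I)$ be the set of blocks of $S$ met by $I_0$. The equations in $\psi_I$ can be solved for the blocks outside $S$ exactly when every internal sum vanishes on $U_S$. When they can, the number of solutions does not depend on $U_S$. Hence $\psi_I$ depends only on $U_{T(I)}$, and we set $\varphi_T=\sum_{I:T(I)=T}\psi_I$.

Let $t$ count the active blocks outside $S$, and let $t_0$ count those met by $I_0$. Each of the latter is met by at least two words of $I_0$, since a single forbidden word cannot cancel there. Thus $2t_0+|T(I)|\le s|I_0|$. Every other active block outside $S$ was activated by a word of $I\setminus I_0$, and each word activates at most $s-1$ blocks. Therefore
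$$t+\tfrac12|T(I)|\le\tfrac s2|I_0|+(s-1)(m-|I_0|)\le\rho_sm. \tag{6}$$

*Summation.* We bound $\sum_In^{|T(I)|/2}\mathbb E_\pi|\psi_I|$. There are at most $n^t(b(k+sm))^{sm}$ lists with given $m$ and $t\le sm$. By (2) and (6), $n^{t+|T(I)|/2}2^{-rm}\le1$. So by (5), the lists with $m\le k/\epsilon$ contribute at most $(2k)^{Ck}$.

For $m>k/\epsilon$ we count differently. A leaf is determined by the positions of its $m$ second-branch choices among at most $(k+sm)\Delta$ choices. The number of such leaves is at most $((k+sm)\Delta)^m/m!\le e^{k+sm}\Delta^m$. Also $n^{|T(I)|/2}\le n^{\epsilon m/2}$ and $\Delta2^{-r}\le bn^{-\epsilon}$. These lists contribute at most
$$(2e)^k\sum_{m\ge1}\big((2e)^sb\,n^{-\epsilon/2}\big)^m\le(2e)^k .\qquad\square$$

### D. Analysis

We can now prove the main result.

**Theorem 1.** *Fix an integer $s\ge1$, $\epsilon>0$ and $\alpha>1/(s+1)$. There is $c>0$ such that, if $r$ satisfies (2) and $p=n^{-\alpha}$, then w.h.p. $(\Omega,\mathcal R_{1,s},\mathcal R_{2,s})$ has the following property. For every free $\Phi\subseteq\Omega$, the law of $P_\Phi(X^\star)$ given $\mathcal R_{1,s},\mathcal R_{2,s}$ is within total variation distance $n^{-c}$ of a $D$-wise uniform distribution, where $D=\lfloor n^c\rfloor$. This law also satisfies (1) with $\delta=n^{-c}$.*

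*Proof.* By Lemma 2 we may fix $\mathcal R_1,\mathcal R_2$ with blocks of size at most $b$. For a nonempty free set $A$, let $\mu(A)$ be the conditional mean of $\chi_A(X^\star)$. Let $\varphi,\varphi'$ be the densities of Lemma 5 for the row and column blocks in $V$. All guards equal $1$ on (3), so
$$\mu(A)=\sum_{T,T'}\mathbb E_\pi\Big[\varphi_T\,\varphi'_{T'}\,\chi_A(X^\star)\prod_{\gamma\text{ light}}G_\gamma\Big].$$
Apply Lemma 4 to each term with $Z=T\cup T'$, and then apply Lemma 5. Since $v\le2\ell$,
$$|\mu(A)|\le2^v(2v)^{Cv}B,\qquad\text{and so}\qquad\mu(A)^2\le(2\ell)^{C\ell}\,n^{-v+\ell/(s+1)}.$$

Let $W_\ell$ be the sum of $\mu(A)^2$ over free $A\subseteq\Omega$ of size $\ell$. At most $(2n)^v(bv)^{2\ell}$ sets of size $\ell$ meet exactly $v$ blocks, and each lies in $\Omega$ with probability $p^\ell$. With $\eta=\alpha-1/(s+1)$ we obtain
$$\mathbb E_\Omega W_\ell\le\big((2\ell)^Cn^{-\eta}\big)^\ell .$$
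Choose $0<c\le\eta/20$ so that $(2n^c)^C\le n^{\eta/2}$ for large $n$. By Markov's inequality, with probability $1-O(n^{-\eta/4})$ we have $W_\ell\le n^{-\eta\ell/4}$ for all $1\le\ell\le D$. Lemma 1 then applies to every free $\Phi\subseteq\Omega$ with $\theta=n^{-\eta/8}$, and $15\theta\sqrt D\le n^{-c}$. □

## V. When the short checks suffice

For $s\ge3$, Theorem 1 applies whenever $\rho>s-1$. We now show that for $\rho<s-1$ the checks of weight at most $s$ generate all relations. Local testability of such codes with some constant weight goes back to Kaufman and Sudan [14]. Conlon and Gowers [15] proved a sharper analogue for four-term relations, stated for Freiman homomorphisms. We give a direct proof of the exponent for every $s\ge3$.

**Lemma 6.** *Fix $s\ge3$ and $0<\rho<s-1$, and let $r=\lfloor\rho\log_2n\rfloor$. W.h.p. $\mathcal C_{i,s}$ is the column space of $U_i$.*

*Proof.* Take $i=1$, and let $u_1,\dots,u_n$ be the rows of $U_1$. Put $k=s-1$, $\zeta=1/(4k)$ and $m=\lfloor(\zeta2^r)^{1/k}\rfloor$. Then $m\to\infty$, $\lambda:=m^k2^{-r}\to\zeta$, and $m=O(n^{1-2\sigma})$ for some $\sigma>0$.

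A *batch* consists of $k$ disjoint lists of $m$ rows, and a *transversal* takes one row from each list. For $Q\subseteq(\mathbb F_2^r)^k$, a batch *$Q$-covers* $x$ if some transversal lies in $Q$ and sums to $x$. Let $Q(x)$ be the fraction of $k$-tuples with sum $x$ that lie in $Q$. The sums of two distinct transversals are independent and uniform, so Bonferroni's inequality gives
$$\Pr[\text{a batch }Q\text{-covers }x]\ge\lambda Q(x)-\lambda^2/2. \tag{7}$$
In particular, if $Q(x)\ge1/2$ for all $x$, then $\lceil n^\sigma\rceil$ independent batches together $Q$-cover every $x$ w.h.p.

Expose three disjoint parts of the rows in turn. The first and third have $\lceil n^\sigma\rceil$ batches each. The second has $\lfloor n/(2sm)\rfloor$ groups, each consisting of a batch and $m$ extra rows.

*First part.* W.h.p. every $x$ is the sum of a transversal in this part. Fix one, with index set $S_x$. For $f\in\mathbb F_2^n$ put $g_f(x)=\sum_{j\in S_x}f_j$. The map $f\mapsto g_f$ is linear and has only $2^{O(n^{1-\sigma})}$ values. Let $\mathcal K\supseteq\mathcal C_{1,s}$ be the space of vectors orthogonal to all relations of weight at most $s$ within the first two parts. We have $f_j=g_f(u_j)$ on the second part if $f\in\mathcal K$, and also on the third part if $f\in\mathcal C_{1,s}$.

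*Second part.* Fix one of the possible functions $g$. Let $Q$ be the set of tuples with $g(\sum x_j)\ne\sum g(x_j)$, and suppose it has density at least $\zeta$. By (7), the fraction of points $Q$-covered by a batch has mean at least $\zeta^2/3$. Changing one row changes this fraction by at most $1/m$. By the bounded differences inequality, it exceeds $\zeta^2/4$ except with probability $e^{-\Omega(m)}$. Some extra row in the group is then covered, again except with probability $e^{-\Omega(m)}$.

A covered extra row gives a relation of weight $s$ violated by the values $g(u_j)$. So $g$ equals $g_f$ for some $f\in\mathcal K$ only if every group fails, which has probability $e^{-\Omega(n)}$. By a union bound over $g$, w.h.p. the set $Q$ of every $g_f$ with $f\in\mathcal K$ has density below $\zeta$.

As in linearity testing [16], the Fourier coefficients $\hat g(\xi)$ of $(-1)^{g_f}$ then satisfy
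$$1-2\zeta<\sum_\xi\hat g(\xi)^s\le\max_\xi|\hat g(\xi)|.$$
So $g_f$ differs from an affine function $a_f$ on less than a $\zeta$ fraction of points. Distinct affine functions differ on at least half the points, and $3\zeta<1/2$, so $f\mapsto a_f$ is linear on $\mathcal K$. Let $E$ be the set of points where $g_f\ne a_f$ for some $f\in\mathcal K$. At each such point this happens for half of all $f\in\mathcal K$. Hence $E$ has density at most $2\zeta$.

*Third part.* Let $Q$ consist of the tuples avoiding $E$. This set is independent of the third part. Since $k\ge2$, we have $Q(x)\ge1-2k\zeta=1/2$. So w.h.p. every $x$ is the sum of $k$ rows of the third part that lie outside $E$. Call their index set $S'_x$.

Let $f\in\mathcal C_{1,s}$ and write $a_f(x)=\xi^Tx+a_0$. Then $\sum_{j\in S'_x}f_j=\xi^Tx+ka_0$ for every $x$. The set $S'_0$ is a relation, so $ka_0=0$. For every index $j$, the symmetric difference of $S'_{u_j}$ and $\{j\}$ is a relation of weight at most $s$, so $f_j=\xi^Tu_j$. Thus $f=U_1\xi$. The reverse inclusion always holds. □

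## VI. Applications of Theorem 1

Throughout this section $\rho$ is a fixed non-integer, $r=\lfloor\rho\log_2n\rfloor$ and $w=\lceil\rho\rceil$. Circuits have NOT gates and unbounded fan-in AND and OR gates. Braverman [10] proved that every $(\log(M/\delta))^{O(d^2)}$-wise uniform distribution changes the acceptance probability of a circuit of depth $d$ and size $M$ by at most $\delta$, relative to uniform inputs. So for each $c>0$ and $d$, circuits of depth $d$ and size $\exp(n^{c_d})$ have advantage $o(1)$ against $\lfloor n^c\rfloor$-wise uniform inputs, provided $c_d>0$ is small enough.

### A. Detecting low rank

**Theorem 2.** *Let $\rho>1$ be a non-integer.*

1) *If $\alpha<1/w$, then w.h.p. some set of $w$ rows is apparently consistent with $P_\Omega(X^\star)$. For a uniformly random matrix, w.h.p. no such set is. Given $\Omega$, this test is a circuit of constant depth and polynomial size.*

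2) *If $\alpha>1/w$, then for some $c>0$, w.h.p. over $\Omega$, the law of $P_\Omega(X^\star)$ is within total variation distance $o(1)$ of an $\lfloor n^c\rfloor$-wise uniform distribution. For each $d$ there is $c_d>0$ such that circuits of depth $d$ and size $\exp(n^{c_d})$, chosen with knowledge of $\Omega$, distinguish it from uniform with advantage $o(1)$.*

*Proof.* For 1), the events that the various $w$-sets of rows of $U_1$ sum to zero are pairwise independent, and $\binom nw2^{-r}\to\infty$. By Chebyshev's inequality one of them occurs w.h.p. For a uniform matrix, the probability that some set passes is at most $n^w(1-p^w/2)^n=o(1)$. The test is an OR of ANDs of functions of $w$ bits.

For 2), take $s=w-1$. Then $\rho>s\ge\rho_s$, so Theorem 1 applies. Since $n^s2^{-r}\to0$, w.h.p. $\mathcal R_{1,s}=\mathcal R_{2,s}=\{0\}$, and then $\Omega$ itself is free. Conditioning on this event changes the law of $X^\star$ by $o(1)$. □

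### B. Predicting a missing entry

Let $(i,j)$ be a uniformly random position outside $\Omega$. We allow a predictor unlimited computation on the testable checks, which includes the Gaussian elimination in the meta-algorithm.

**Definition 2.** *A* check-aided predictor *is a function of $P_\Omega(X^\star)$ that is chosen, by an arbitrary rule, from $\Omega$, $(i,j)$ and the spaces $\mathcal R_{1,s},\mathcal R_{2,s}$ with $s<1/\alpha$.*

**Theorem 3.** *Let $\rho>3/2$ be a non-integer.*

1) *If $\alpha<1/(w+1)$, then w.h.p. the meta-algorithm with checks of weight at most $w+1$ returns $X^\star$ in polynomial time. There is also a check-aided predictor that equals $X^\star_{ij}$ w.h.p., has degree at most $r^2$, and is computed by a circuit of constant depth and polynomial size.*

2) *If $\alpha>1/(w+1)$, there is $c'>0$ such that every real check-aided predictor $f$ of degree at most $n^{c'}$ satisfies*
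$$\mathbb E\big(f-(-1)^{X^\star_{ij}}\big)^2\ge1-o(1).$$
*For each $d$ there is $c_d>0$ such that every check-aided predictor computed by a circuit of depth $d$ and size $\exp(n^{c_d})$ equals $X^\star_{ij}$ with probability at most $1/2+o(1)$.*

*Proof.* For 1), apply Lemma 6 and the results of [1] recalled in Section II, with $s=w+1$. W.h.p. $P_\Omega$ is injective on $\mathcal C_1\otimes\mathcal C_2$, which has dimension $r^2$. So $X^\star_{ij}$ is the parity of at most $r^2$ revealed entries, whose positions are determined by $\Omega$, $(i,j)$ and the checks. This is a parity of at most $r$ parities of at most $r$ bits. Each of these has a depth-two circuit of size $O(2^r)=O(n^\rho)$.

For 2), take $s=w$, so that $\rho>\rho_s$. The spaces $\mathcal R_{1,w},\mathcal R_{2,w}$ determine all the spaces in Definition 2. Condition on them, on $\Omega$ and on $(i,j)$. This fixes the predictor.

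Put $\Omega^+=\Omega\cup\{(i,j)\}$. Both $\Omega$ and $\Omega^+$ are uniform given their size, and $|\Omega|$ is binomial with variance tending to infinity. Their laws therefore differ by $o(1)$ in total variation, and w.h.p. the conclusion of Theorem 1 holds for $\Omega^+$.

Let $\Phi$ be a maximal free subset of $\Omega$. The product code is the direct sum of the codes $\mathcal C_\beta\otimes\mathcal C_\gamma$. So by Lemma 2, w.h.p. each revealed entry is a fixed sum of at most $b^2$ entries in $\Phi$. W.h.p. row $i$ of $U_1$ and row $j$ of $U_2$ are nonzero, and no revealed position lies in the same pair of blocks as $(i,j)$. Then $\Phi^+=\Phi\cup\{(i,j)\}$ is free, and Theorem 1 applies to it.

Rewrite the predictor as a function of $P_\Phi(X^\star)$. Its degree grows by a factor of at most $b^2$. Taking $c'=c/2$, the function $(f-(-1)^{X_{ij}})^2$ on $\mathbb F_2^{\Phi^+}$ is nonnegative and has degree at most $D$. Its uniform mean is $\mathbb E_0f^2+1\ge1$, so (1) gives the first claim.

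For a circuit, rewriting the inputs and comparing the output with $X_{ij}$ adds constant depth and $O(n^2)$ gates. The resulting circuit accepts exactly half of $\mathbb F_2^{\Phi^+}$. Theorem 1 and Braverman's theorem give the second claim. □

Theorem 3 shows that for non-integer $\rho>3/2$, the sample exponent $2-1/(\lceil\rho\rceil+1)$ of the meta-algorithm is optimal in both classes of predictors. We have not determined the completion exponent for $\rho\le3/2$ or for integer $\rho$, nor the behavior exactly at the critical values of $\alpha$.
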